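# Strong Convergence of Parallel and Cyclic Algorithms for Monotone Problems: An Equivalence Theorem and the Role of the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many maximal monotone operators with a common zero in a Hilbert space. The algorithms studied compose and average a bounded number of resolvent, forward-backward, extragradient and Mann steps per cycle. They use every operator in every cycle and keep their parameters in compact subsets of the usual ranges. The weakly convergent algorithms of Peng and Yao are examples. We prove that strong convergence from all starting points and starting indices depends only on the step lengths accumulated by the individual operators, up to a bounded error and a change of clock. For one operator, all these algorithms are therefore equivalent. With the same constant parameters, the cyclic algorithm is equivalent to the parallel algorithm with equal weights. The weights cannot be ignored: for $N\ge2$ nonexpansive mappings in a separable space, the possible sets of weights at which strong convergence fails are exactly the $F_\sigma$ subsets of the open simplex.

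*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25.

*Key words and phrases:* Parallel algorithm, Cyclic algorithm, Extragradient method, Strict pseudo-contraction, Strong convergence, Asymptotic equivalence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Given $F:C\times C\to\mathbb R$, a proper function $\varphi:C\to\mathbb R\cup\{+\infty\}$ and $B:C\to H$, the generalized mixed equilibrium problem asks for $x\in C$ with

$$F(x,y)+\varphi(y)+\langle Bx,y-x\rangle\ge\varphi(x)\qquad\forall y\in C.\tag{1.1}$$

We write $GMEP(F,\varphi,B)$ for its solution set, and $VI(C,B)$ when $F=0$ and $\varphi=0$. The mapping $B$ is $\beta$-inverse strongly monotone if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ on $C$. A mapping $T:C\to C$ is a $\kappa$-strict pseudo-contraction, $0\le\kappa<1$, if $I-T$ is $\frac{1-\kappa}2$-inverse strongly monotone. For $\kappa=0$ this means that $T$ is nonexpansive.

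Peng and Yao [1] studied the problem of finding a point of

$$\Gamma=GMEP(F,\varphi,B)\cap VI(C,A)\cap\bigcap_{j=1}^N Fix(T_j).$$

We need only the following consequences of their assumptions; for (H1), see [2, Lemma 2.1].

**(H1)** $F(x,y)+F(y,x)\le0$ on $C\times C$. For all $r>0$ and $x\in H$ there is a point $z=\Phi_rx\in C$ with $F(z,y)+\varphi(y)+r^{-1}\langle y-z,z-x\rangle\ge\varphi(z)$ for all $y\in C$.

**(H2)** $B$ is $\beta$-inverse strongly monotone, $A:C\to H$ is monotone and $\ell$-Lipschitz, $T_1,\dots,T_N$ are $\kappa$-strict pseudo-contractions, and $\Gamma\neq\emptyset$.

Building on López Acedo and Xu [3], they considered the iteration

$$\begin{cases}u_n=\Phi_{r_n}(x_n-r_nBx_n),\\ y_n=P_C(u_n-\lambda_nAu_n),\\ t_n=P_C(u_n-\lambda_nAy_n),\\ x_{n+1}=\alpha_nt_n+(1-\alpha_n)W_nt_n.\end{cases}\tag{1.2}$$

In the *parallel* algorithm, $W_n=\sum_j\zeta_j^{(n)}T_j$ is a convex combination. In the *cyclic* algorithm, $W_n$ runs periodically through $T_1,\dots,T_N$. When $A$ is $\gamma$-inverse strongly monotone, there is a *nonextragradient* variant with $t_n=y_n$. The parameters satisfy:

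**(H3)** $r_n,\lambda_n,\alpha_n$ stay in compact subsets of $(0,2\beta)$, $(0,1/\ell)$, $(\kappa,1)$, respectively, and $\inf_{n,j}\zeta_j^{(n)}>0$. In the nonextragradient variant, $(0,1/\ell)$ is replaced by $(0,2\gamma)$.

Peng and Yao proved weak convergence, and obtained strong convergence by adding a hybrid projection step. Some modification is needed in general. Strong convergence can fail for the Mann iteration (Genel and Lindenstrauss [4]), the proximal point method (Güler [5]), and alternating or averaged projections (Hundal [6]; Bauschke, Matoušková and Reich [7]; see also [8]). It holds under additional assumptions such as oddness (Baillon, Bruck and Reich [9]).

These results leave open whether strong convergence is a property of the problem or of the algorithm. For fixed data, can it be gained or lost by passing from the cyclic to the parallel algorithm, by dropping the extragradient step, or by changing a parameter? The question already arises for the Mann iteration of one nonexpansive mapping with two different constant parameters.

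The closest earlier work is the theory of asymptotic equivalence of Passty [10], Miyadera and Kobayasi [11], Güler [5], Álvarez and Peypouquet [12], and Contreras and Peypouquet [13]; see the survey [14]. It transfers strong convergence between a differential inclusion and its discretizations. As far as we know, its applications require either step lengths tending to zero, typically square summable, or an operator derived from a convex potential. Neither is available under (H1)–(H3).

We answer the question without these assumptions. The results are as follows, always assuming that a common solution exists and that the parameters stay in compact subsets of their ranges.

1. Record the total step length that an algorithm has spent on each operator. If the resulting curves for two algorithms stay at bounded distance, then one converges strongly from all starting points and indices if and only if the other does (Theorem 3.2). Theorem 3.1 gives a necessary and sufficient condition involving only the operators and the step lengths.
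2. For one operator, no condition relating the step lengths is needed. The proximal point, forward-backward, extragradient and Mann methods are equivalent wherever they apply (Corollary 3.1). With the same constant parameters, the cyclic algorithm (1.2) is equivalent to the parallel one with equal weights (Corollary 3.3).
3. The weights do matter. For $N\ge2$ nonexpansive mappings in a separable space, the weights for which the parallel algorithm fails to converge strongly form an $F_\sigma$ set, and every $F_\sigma$ subset of the open simplex occurs (Theorem 4.1).

The main estimate concerns the squared distance between two orbits. Its cross terms are absorbed by the decrease that each algorithm guarantees, so that only squares of residuals accumulate. Testing an iteration against arbitrary points of the graph is familiar from nonlinear semigroup theory, as in Kobayashi [15]. We describe elementary steps by the relative error condition of Solodov and Svaiter [16]. The action used below is in the spirit of Brezis and Ekeland [17].

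## 2. Preliminaries

Let $M_1,\dots,M_m$ be maximal monotone operators with domains in $C$, and assume

$$\Gamma=\bigcap_{i=1}^mM_i^{-1}0\neq\emptyset .$$

Put $J_i=(I+M_i)^{-1}$, and let $N_C$ be the normal cone operator of $C$.

We use two standard facts [18]. By Minty's theorem, for any $r>0$ a monotone operator $M$ is maximal exactly when $I+rM$ is onto. Secondly, if $\|x_n-z\|$ is nonincreasing for every $z\in\Gamma$ and all weak cluster points of $\{x_n\}$ lie in $\Gamma$, then $\{x_n\}$ converges weakly.

For $\delta\ge0$, the enlargement $M_i^\delta$ of Burachik, Iusem and Svaiter [19] is defined by

$$w\in M_i^\delta q\iff\langle w-a^*,q-a\rangle\ge-\delta\quad\text{whenever }a^*\in M_ia .$$

Define the *action*

$$E_i(y,w)=\|w\|^2+\inf\{\|q-y\|^2+\delta:\ q\in C,\ \delta\ge0,\ w\in M_i^\delta q\},$$

with $\inf\emptyset=+\infty$. If $w\in M_iy$, then $E_i(y,w)=\|w\|^2$. The next lemma rests on the transportation formula for enlargements (see [20]).

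**Lemma 2.1.**

(i) *If $w'\in M_i^{\delta'}q'$, $w''\in M_i^{\delta''}q''$ and $0<t<1$, then*
$$\langle w'-w'',q'-q''\rangle\ge-\frac{\delta'}{1-t}-\frac{\delta''}t .$$

(ii) *For each $y$, the function $E_i(y,\cdot)$ is convex.*

*Proof.* Put $(q,w)=t(q',w')+(1-t)(q'',w'')$. For $a^*\in M_ia$,

$$\begin{aligned}\langle w-a^*,q-a\rangle={}&t\langle w'-a^*,q'-a\rangle+(1-t)\langle w''-a^*,q''-a\rangle\\&-t(1-t)\langle w'-w'',q'-q''\rangle .\end{aligned}$$

By maximality, the infimum of the left side over the graph of $M_i$ is at most $0$. This gives (i).

The identity also shows that $w\in M_i^\delta q$ with

$$\delta=t\delta'+(1-t)\delta''+t(1-t)\|w'-w''\|\|q'-q''\|.$$

The quantity $\|w\|^2+\|q-y\|^2$ is smaller than the convex combination of its two endpoint values by $t(1-t)(\|w'-w''\|^2+\|q'-q''\|^2)$. This compensates for the last term of $\delta$, and (ii) follows. ∎

For $\tau\in[0,\infty)^m$ and $\mathbf w=(w_1,\dots,w_m)\in H^m$, write

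$$|\tau|=\sum_i\tau_i,\qquad \tau\cdot\mathbf w=\sum_i\tau_iw_i,\qquad E_\tau(y,\mathbf w)=\sum_i\tau_iE_i(y,w_i),$$

omitting terms with $\tau_i=0$. Directly from the definitions,

$$\|\tau\cdot\mathbf w\|^2\le|\tau|E_\tau(y,\mathbf w),\qquad E_\tau(y,\mathbf w)\le2E_\tau(y',\mathbf w)+2|\tau|\|y-y'\|^2.\tag{2.1}$$

Given finitely many pairs $(\tau^l,\mathbf v^l)$, put $\tau=\sum_l\tau^l$, and let $v_i$ be the mean of the $v_i^l$ with weights $\tau_i^l$ (and $v_i=0$ if $\tau_i=0$). Lemma 2.1(ii) gives

$$\tau\cdot\mathbf v=\sum_l\tau^l\cdot\mathbf v^l,\qquad E_\tau(y,\mathbf v)\le\sum_lE_{\tau^l}(y,\mathbf v^l).\tag{2.2}$$

**Definition 2.1.** Let $K\ge1$. A pair $(x,x^+)$ is a *$K$-regular step with load $\tau$* if $|\tau|\le K$ and there is $\mathbf v\in H^m$ such that $x^+=x-\tau\cdot\mathbf v$ and

$$\|x^+-y\|^2+K^{-1}E_\tau(x,\mathbf v)\le\|x-y\|^2+2\langle\tau\cdot\mathbf w,y-x\rangle+KE_\tau(y,\mathbf w)\tag{2.3}$$

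for all $y\in H$ and $\mathbf w\in H^m$.

Regularity persists when $K$ is increased, and $(x,x)$ is regular with load $0$. Taking $y=z\in\Gamma$ and $\mathbf w=0$ gives

$$\|x^+-z\|^2+K^{-1}E_\tau(x,\mathbf v)\le\|x-z\|^2.\tag{2.4}$$

If $|\tau'|\le K$, then (2.1) and Young's inequality give

$$2|\langle\tau'\cdot\mathbf w,x-x^+\rangle|\le\frac1{2K}E_\tau(x,\mathbf v)+2K^3E_{\tau'}(y,\mathbf w).\tag{2.5}$$

Below, $\mathbf e_i$ denotes the $i$-th coordinate vector.

**Lemma 2.2.** *Let $0<\sigma<1$ and $0<a\le\lambda\le b$. Suppose that $p\in C$ and*

$$x^+=x-\lambda v,\qquad v\in M_i^\eta p,\qquad\|x^+-p\|^2+2\lambda\eta\le\sigma^2\|x-p\|^2.\tag{2.6}$$

*Then $(x,x^+)$ is $K$-regular with load $\lambda\mathbf e_i$, where $K$ depends only on $\sigma,a,b$.*

*Proof.* Put $d=\|x-p\|$. Then $\lambda\|v\|\le2d$, and

$$\lambda E_i(x,v)\le\lambda(\|v\|^2+d^2+\eta)\le(4/a+b+1)d^2.\tag{2.7}$$

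Let $y\in H$ and $w\in M_i^\delta q$. Expand the squares and apply Lemma 2.1(i) with $t=1-\sigma$:

$$\begin{aligned}&\|x^+-y\|^2-\|x-y\|^2-2\lambda\langle w,y-x\rangle\\
&=\|x^+-p\|^2-d^2-2\lambda\langle v-w,p-q\rangle-2\lambda\langle v-w,q-y\rangle-2\lambda\langle w,p-x\rangle\\
&\le\|x^+-p\|^2+\frac{2\lambda\eta}\sigma-d^2+\frac{2b\delta}{1-\sigma}+4d\|q-y\|+2b\|w\|(\|q-y\|+d).\end{aligned}$$

By (2.6), the first three terms have sum at most $-(1-\sigma)d^2$. Young's inequality bounds the whole expression by

$$-\tfrac12(1-\sigma)d^2+c\,(\|w\|^2+\|q-y\|^2+\delta),$$

where $c$ depends only on $\sigma$ and $b$. Take the infimum over $(q,\delta)$, and use (2.7) and $\lambda\ge a$. ∎

**Lemma 2.3.**

(i) *If finitely many steps $(x,x^l)$ are $K$-regular with loads $\tau^l$, then every convex combination $(x,\sum_lt_lx^l)$ is $K$-regular with load $\sum_lt_l\tau^l$.*

(ii) *If $(x,x')$ and $(x',x'')$ are $K$-regular with loads $\tau$ and $\tau'$, then $(x,x'')$ is $6K^3$-regular with load $\tau+\tau'$.*

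*Proof.* For (i), average the inequalities (2.3), and use (2.2) and the convexity of $\|\cdot\|^2$.

For (ii), let $e=E_\tau(x,\mathbf v)$ and $e'=E_{\tau'}(x',\mathbf v')$ be the actions of the two steps. Add the two inequalities (2.3), and estimate $2\langle\tau'\cdot\mathbf w,x-x'\rangle$ by (2.5). This gives

$$\|x''-y\|^2+\frac{e+e'}{2K}\le\|x-y\|^2+2\langle(\tau+\tau')\cdot\mathbf w,y-x\rangle+3K^3E_{\tau+\tau'}(y,\mathbf w).$$

By (2.1) and (2.2), we can write $x''=x-(\tau+\tau')\cdot\mathbf v''$ with

$$E_{\tau+\tau'}(x,\mathbf v'')\le e+2e'+2K^2e\le3K^2(e+e').\qquad∎$$

Let $G$ be maximal monotone with domain in $C$, and let $B:C\to H$ be monotone and Lipschitz. Then $G+B$ is maximal monotone. Indeed, for small $r>0$ and any $u\in H$, the mapping $x\mapsto(I+rG)^{-1}(u-rBx)$ is a contraction of $C$, so Minty's theorem applies.

**Lemma 2.4.** *Let $M_i=G+B$ as above, with $B$ being $\ell$-Lipschitz, and let $x\in C$. Each of the following steps is regular with load $\lambda\mathbf e_i$. The constant $K$ is uniform in $x$, and in $\lambda$ on compact subsets of the stated range.*

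(a) *The forward-backward step $x^+=(I+\lambda G)^{-1}(x-\lambda Bx)$, if $B$ is $\beta$-inverse strongly monotone and $0<\lambda<2\beta$. For $B=0$, the range is $\lambda>0$.*

(b) *The extragradient step $p=P_C(x-\lambda Bx)$, $x^+=P_C(x-\lambda Bp)$, if $G=N_C$ and $0<\lambda<1/\ell$.*

(c) *Tseng's step [21], $p=(I+\lambda G)^{-1}(x-\lambda Bx)$, $x^+=p+\lambda(Bx-Bp)$, if $C=H$ and $0<\lambda<1/\ell$.*

(d) *The Mann step $x^+=(1-\lambda)x+\lambda Tx$, if $G=N_C$, $B=I-T$ for a $\kappa$-strict pseudo-contraction $T$, and $0<\lambda<1-\kappa$.*

*Proof.* It suffices to check (2.6) with $v=(x-x^+)/\lambda$. These verifications are known [16, 22, 23], and we include them for completeness.

(a) Take $p=x^+$, so that $v-Bx\in Gp$. For $a^*\in M_ia$,

$$\langle v-a^*,p-a\rangle\ge\langle Bx-Ba,p-a\rangle\ge\beta\|Bx-Ba\|^2-\|Bx-Ba\|\|x-p\|\ge-\frac{\|x-p\|^2}{4\beta}.$$

Thus (2.6) holds with $\sigma^2=\lambda/(2\beta)$.

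(b) We have $g=v-Bp\in N_Cx^+$. Put $\eta=\langle g,x^+-p\rangle\ge0$. For $a^*\in M_ia$ we get $\langle v-a^*,p-a\rangle\ge\langle g,p-a\rangle\ge-\eta$. The projection inequality for $p$ gives

$$\begin{aligned}\|x^+-p\|^2+2\lambda\eta&=-\|x^+-p\|^2+2\langle x-\lambda Bp-p,x^+-p\rangle\\&\le-\|x^+-p\|^2+2\lambda\langle Bx-Bp,x^+-p\rangle\le\lambda^2\ell^2\|x-p\|^2.\end{aligned}$$

(c) Here $v\in M_ip$ and $\|x^+-p\|\le\lambda\ell\|x-p\|$.

(d) This is a case of (a), because $x^+\in C$. ∎

**Definition 2.2.** A *regular algorithm* $\mathcal U$ consists of mappings $U_n:C\to C$ and vectors $\tau_n$, $n\ge0$, with the following properties for some $K$. All coordinates satisfy $\tau_{n,i}\ge1/K$, and $(x,U_nx)$ is $K$-regular with load $\tau_n$ for all $x\in C$. The *accumulated loads* are

$$L_0=0,\qquad L_n=\tau_0+\dots+\tau_{n-1}\in\mathbb R^m .$$

An *orbit* is a sequence $x_{n+1}=U_nx_n$, $n\ge n_0$, with any $n_0\ge0$ and $x_{n_0}\in C$. The algorithm is *strongly convergent* if all its orbits converge in norm.

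**Lemma 2.5.** *Assume* (H1)–(H3). *The algorithms* (1.2), *with or without the extragradient step, are regular for one and the same family of $m=N+2$ operators, whose set of common zeros is $\Gamma$. The $n$-th parallel iteration has load*

$$\big(r_n,\ \lambda_n,\ (1-\alpha_n)\zeta_1^{(n)},\dots,(1-\alpha_n)\zeta_N^{(n)}\big).\tag{2.8}$$

*For the cyclic algorithm, $U_s$ is the sweep formed by the iterations $sN\le n<(s+1)N$. With sums taken over this sweep, its load is*

$$\Big(\sum r_n,\ \sum\lambda_n,\ 1-\alpha_{sN},\dots,1-\alpha_{sN+N-1}\Big).\tag{2.9}$$

*Proof.* Following [24], define for $z\in\operatorname{dom}\varphi$

$$Gz=\{g\in H:\ F(z,y)+\varphi(y)-\varphi(z)\ge\langle g,y-z\rangle\ \ \forall y\in C\},$$

and put $Gz=\emptyset$ otherwise. By (H1), $G$ is monotone and $x\in(I+rG)\Phi_rx$. Hence $G$ is maximal and $\Phi_r=(I+rG)^{-1}$. Put

$$M_1=G+B,\qquad M_2=N_C+A,\qquad M_{2+j}=N_C+I-T_j.$$

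Their zero sets are $GMEP(F,\varphi,B)$, $VI(C,A)$ and $Fix(T_j)$; the last identity uses $T_j(C)\subset C$. Now apply Lemmas 2.4 and 2.3. ∎

If the equilibrium problem or the variational inequality is absent, we omit the corresponding operator. Inequality (2.4) holds for each single iteration of (1.2). Hence, in the cyclic algorithm, convergence of $\{x_{sN}\}$ in norm to a point of $\Gamma$ implies that of $\{x_n\}$.

**Lemma 2.6.** *Every orbit of a regular algorithm converges weakly to a point of $\Gamma$. If $\mathbf v_n$ is the vector of its $n$-th step, then for $z\in\Gamma$*

$$\sum_{n\ge n_0}E_{\tau_n}(x_n,\mathbf v_n)\le K\big(\|x_{n_0}-z\|^2-\lim_n\|x_n-z\|^2\big).\tag{2.10}$$

*Proof.* By (2.4), $\|x_n-z\|$ is nonincreasing and (2.10) holds. Fix $i$. Since $E_i(x_n,v_{n,i})\to0$, we have $v_{n,i}\to0$ and $v_{n,i}\in M_i^{\delta_n}q_n$ with $\delta_n\to0$ and $q_n-x_n\to0$. Every weak cluster point $\bar x$ therefore satisfies $\langle-a^*,\bar x-a\rangle\ge0$ on the graph of $M_i$. By maximality, $0\in M_i\bar x$. ∎

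## 3. Strong Convergence Theorems

We begin with a criterion in which the mappings $U_n$ do not appear. A sequence $\{y_n\}_{n\ge n_0}\subset H$ is a *path of finite action* for the loads $\{\tau_n\}$ if there are $\mathbf w_n\in H^m$ with

$$\sum_nE_{\tau_n}(y_n,\mathbf w_n)<\infty,\qquad\sum_n\varepsilon_n<\infty,\qquad\text{where }\ \varepsilon_n=\|y_{n+1}-y_n+\tau_n\cdot\mathbf w_n\|.$$

**Theorem 3.1.** *A regular algorithm is strongly convergent if and only if every path of finite action for its loads converges in norm. Moreover, such a path and any orbit, both defined for $n\ge n_1$, satisfy*

$$\|x_n-y_n\|\le\Big(\|x_{n_1}-y_{n_1}\|^2+4K^3\sum_{j\ge n_1}E_{\tau_j}(y_j,\mathbf w_j)\Big)^{1/2}+\sum_{j\ge n_1}\varepsilon_j .\tag{3.1}$$

*Proof.* Put $u=\tau_n\cdot\mathbf w_n$, $E=E_{\tau_n}(y_n,\mathbf w_n)$ and $e=E_{\tau_n}(x_n,\mathbf v_n)$. By (2.3), (2.1) and (2.5),

$$\begin{aligned}\|x_{n+1}-(y_n-u)\|^2&=\|x_{n+1}-y_n\|^2+2\langle u,x_{n+1}-y_n\rangle+\|u\|^2\\
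&\le\|x_n-y_n\|^2-K^{-1}e+2\langle u,x_{n+1}-x_n\rangle+2KE\\
&\le\|x_n-y_n\|^2+4K^3E.\end{aligned}$$

Thus $\|x_{n+1}-y_{n+1}\|\le(\|x_n-y_n\|^2+4K^3E)^{1/2}+\varepsilon_n$. Since $((a+b)^2+c)^{1/2}\le(a^2+c)^{1/2}+b$ for $a,b,c\ge0$, induction gives (3.1).

By (2.10), every orbit is a path of finite action. This proves the "if" part.

Conversely, let the algorithm be strongly convergent, and let $\{y_n\}$ have finite action. Then $\operatorname{dist}(y_n,C)^2\le E_1(y_n,w_{n,1})\to0$. Start an orbit at index $n_1$ from $P_Cy_{n_1}$. This orbit converges in norm, and the right side of (3.1) tends to $0$ as $n_1\to\infty$. Hence $\{y_n\}$ is a Cauchy sequence. ∎

Let $\mathcal U$ and $\mathcal U'$ be regular algorithms for the same operators, with a common constant $K$. We call them *comparable* if there is $h<\infty$ such that for every $k$ there is an index $n(k)$ with

$$\|L'_k-L_{n(k)}\|_\infty\le h.\tag{3.2}$$

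This relation is symmetric. Given $n$, choose $k$ with $|L'_{k,1}-L_{n,1}|\le K$. Then $|n(k)-n|\le K(K+h)$, and so $\|L_n-L'_k\|_\infty\le h+K^2(K+h)$. Note also that $n(k)\to\infty$.

**Theorem 3.2.** *Let $\mathcal U$ and $\mathcal U'$ be comparable regular algorithms.*

(a) *There is $c=c(K,h,m)$ such that any orbits $\{x_n\}$ of $\mathcal U$ and $\{x_k'\}$ of $\mathcal U'$ with $x_0=x'_0$ satisfy, for every $z\in\Gamma$,*

$$\sup_k\|x'_k-x_{n(k)}\|^2\le c\,\big(\|x_0-z\|^2-\lim_n\|x_n-z\|^2\big).\tag{3.3}$$

(b) *$\mathcal U$ is strongly convergent if and only if $\mathcal U'$ is.*

*Proof.* (a) We resample the orbit $\{x_n\}$, using a separate clock for each operator. Let $\mathcal D$ be the bracket in (3.3), and put $e_n=\sum_iE_i(x_n,v_{n,i})$. By (2.10), $\sum_ne_n\le K^2\mathcal D$.

Define step functions $V_i:[0,\infty)\to H$ by $V_i(t)=v_{n,i}$ for $L_{n,i}\le t<L_{n+1,i}$. Then

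$$x_n=x_0-\sum_i\int_0^{L_{n,i}}V_i(t)\,dt .$$

Put

$$y_k=x_0-\sum_i\int_0^{L'_{k,i}}V_i(t)\,dt,\qquad w_{k,i}=\frac1{\tau'_{k,i}}\int_{L'_{k,i}}^{L'_{k+1,i}}V_i(t)\,dt .$$

Then $y_0=x_0$ and $y_{k+1}=y_k-\tau'_k\cdot\mathbf w_k$.

Let $Q=\lceil K(K+h)\rceil$, $I_k=\{n\ge0:|n-n(k)|\le Q\}$ and $s_k=\sum_{n\in I_k}e_n$. Each integer equals $n(k)$ for at most $2hK+1$ values of $k$. Hence

$$\sum_ks_k\le(2hK+1)(2Q+1)K^2\mathcal D.\tag{3.4}$$

All coordinates of all loads lie in $[1/K,K]$. By (3.2), the interval $\bigcup_{n\in I_k}[L_{n,i},L_{n+1,i})$ therefore contains $[L'_{k,i},L'_{k+1,i}]$. Its length is at most $(2Q+1)K$, and $\|V_i\|^2\le s_k$ on it. With $c_1=m(2Q+1)K$, we obtain

$$\|y_k-x_n\|\le c_1\sqrt{s_k}\qquad(n\in I_k).\tag{3.5}$$

Also, $w_{k,i}$ is a convex combination of the vectors $v_{n,i}$, $n\in I_k$. Lemma 2.1(ii), (2.1) and (3.5) give

$$E_i(y_k,w_{k,i})\le\max_{n\in I_k}E_i(y_k,v_{n,i})\le2(1+c_1^2)s_k .$$

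So $\{y_k\}$ is a path for the loads $\{\tau'_k\}$, with $\varepsilon_k=0$ and total action at most $2K(1+c_1^2)\sum_ks_k$. Apply (3.1) to $\{x'_k\}$ and $\{y_k\}$. Together with (3.4) and (3.5), this proves (3.3).

We record a consequence. Let $\bar x$ be the weak limit of $\{x_n\}$, and suppose that $x'_k\to\bar x'$ in norm. By (3.3) and weak lower semicontinuity, $\|\bar x-\bar x'\|\le\sqrt{c\mathcal D}$. Since $\|x_n-\bar x\|$ is nonincreasing,

$$\lim_n\|x_n-\bar x\|\le2\sqrt{c\mathcal D}.\tag{3.6}$$

(b) Suppose that $\mathcal U'$ is strongly convergent, and let $\{x_n\}$ be an orbit of $\mathcal U$. For large $k_0$, put $n_0=n(k_0)$. Delete the first $n_0$ mappings of $\mathcal U$ and the first $k_0$ mappings of $\mathcal U'$.

The remaining algorithms satisfy (3.2) with $2h$, when $k\ge k_0$ is matched with $\max\{n(k),n_0\}$. This is clear if $n(k)\ge n_0$; otherwise $0\le L'_{k,i}-L'_{k_0,i}\le2h$ for all $i$. Thus (3.6) holds with $c$ independent of $k_0$ and with

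$$\mathcal D=\|x_{n_0}-z\|^2-\lim_n\|x_n-z\|^2.$$

Letting $k_0\to\infty$ shows that $\{x_n\}$ converges in norm. The converse follows by symmetry. ∎

Let $\Delta_m=\{\omega\in(0,\infty)^m:|\omega|=1\}$. A regular algorithm is *balanced with weight $\omega\in\Delta_m$* if $\sup_n\operatorname{dist}(L_n,\mathbb R\omega)<\infty$. Constant and periodic loads are balanced. For balanced algorithms the starting index plays no role.

**Theorem 3.3.** *Let $\mathcal U$ be a regular algorithm, balanced with weight $\omega$, and put $R_\omega=\sum_i\omega_iJ_i$. The following are equivalent.*

(i) *Every orbit of $\mathcal U$ starting at index $0$ converges in norm.*

(ii) *$\mathcal U$ is strongly convergent.*

(iii) *$\{R_\omega^nx\}$ converges in norm for every $x\in H$.*

(iv) *Every path of finite action for the constant load $\omega$ converges in norm.*

*Proof.* The mapping $R_\omega$ sends $H$ into $C$. By Lemmas 2.3 and 2.4, its iteration is a regular algorithm with constant load $\omega$, and it is comparable with $\mathcal U$. Theorems 3.1 and 3.2 show that (ii), (iii) and (iv) are equivalent. Clearly (ii) implies (i).

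Assume (i), and let $x_n=R_\omega^nx$. For $j\ge1$, apply (3.6) to the orbit $\{x_{j+n}\}_{n\ge0}$ of $R_\omega$ and the orbit of $\mathcal U$ that starts from $x_j$ at index $0$. The constant $c$ does not depend on $j$, and $\mathcal D\to0$ as $j\to\infty$. This proves (iii). ∎

For subdifferentials, the loads are irrelevant as well.

**Theorem 3.4.** *Suppose that $M_i=\partial f_i$ for proper lower semicontinuous convex functions $f_1,\dots,f_m$. If one regular algorithm is strongly convergent, then all are.*

*Proof.* Let $\mathcal U$ and $\mathcal U'$ be regular with a common integer constant $K$, and let $\mathcal U'$ be strongly convergent. Put $\mu_n=K^{-2}\tau_{\lfloor n/K^2\rfloor}$. The algorithm

$$x_{n+1}=x_n-\mu_n\cdot\mathbf v_n,\qquad v_{n,i}=x_n-J_ix_n,$$

is regular with loads $\mu_n$ and is comparable with $\mathcal U$. By Theorem 3.2, it suffices to show that its orbits converge in norm.

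Fix $z\in\Gamma$ and put $\delta_{n,i}=f_i(J_ix_n)-f_i(z)\ge0$. The subgradient inequality gives

$$\|J_ix_n-z\|^2\le\|x_n-z\|^2-\|v_{n,i}\|^2-2\delta_{n,i},\qquad 0\in M_i^{\delta_{n,i}}J_ix_n .$$

The first relation, averaged over $i$, yields $\sum_n(\|v_{n,i}\|^2+\delta_{n,i})<\infty$. The second yields $E_i(x_n,0)\le\|v_{n,i}\|^2+\delta_{n,i}$. Also $E_i(x_n,v_{n,i})\le2\|v_{n,i}\|^2$.

Put $w_{n,i}=(\mu_{n,i}/\tau'_{n,i})v_{n,i}$. The factor lies in $[0,1]$, so $\sum_nE_i(x_n,w_{n,i})<\infty$ by convexity. Thus $\{x_n\}$ is a path of finite action for $\{\tau'_n\}$, and it converges by Theorem 3.1. ∎

We now specialize these theorems.

**Corollary 3.1.** *Let $M$ be a maximal monotone operator with a zero. Iterate any one of the steps of Lemma 2.4 that applies to $M$, including the resolvent step, with any sequence $\{\lambda_n\}$ in a compact subset of its range. The iteration converges in norm from every starting point if and only if $\{(I+M)^{-n}x\}$ does so for every $x\in H$.*

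*In particular, let $T$ be a $\kappa$-strict pseudo-contraction with a fixed point. If $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$ converges in norm from every starting point for one sequence $\{\alpha_n\}$ in a compact subset of $(\kappa,1)$, then it does so for all such sequences.*

*Proof.* For $m=1$, every regular algorithm is balanced. Apply Theorem 3.3. ∎

**Corollary 3.2.** *Let $B:H\to H$ be $\beta$-inverse strongly monotone with a zero, and let $\{\lambda_n\}$ lie in a compact subset of $(0,2\beta)$. All solutions of $\dot x=-Bx$ converge in norm if and only if $x_{n+1}=x_n-\lambda_nBx_n$ converges in norm from every starting point.*

*Proof.* The distance from a solution to each zero of $B$ is nonincreasing. By Lemma 2.6 and Theorem 3.3, it therefore suffices to show that $(x(0),x(1))$ is a regular step with load $1$ and a uniform constant.

Put $x=x(0)$, $b(t)=Bx(t)$ and $g=\int_0^1\|b(t)\|^2dt$, so that $\|x(t)-x\|^2\le g$ on $[0,1]$. Inequality (2.3) for the step $x(t)\mapsto x(t)-\beta b(t)$ implies

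$$\frac d{dt}\|x(t)-y\|^2+K^{-1}\|b(t)\|^2\le2\langle w,y-x(t)\rangle+KE_1(y,w).$$

Integrate, and use $2\|w\|\sqrt g\le g/(2K)+2K\|w\|^2$. This gives

$$\|x(1)-y\|^2+\frac g{2K}\le\|x-y\|^2+2\langle w,y-x\rangle+3KE_1(y,w).$$

Let $v=x-x(1)=\int_0^1b(t)\,dt$ and $p=\int_0^1x(t)\,dt$. For every $a\in H$,

$$\langle v-Ba,p-a\rangle=\int_0^1\langle b(t)-Ba,x(t)-a\rangle\,dt-\int_0^1\langle b(t),x(t)-p\rangle\,dt\ge-2g .$$

Hence $E_1(x,v)\le4g$, and the step is $8K$-regular. ∎

**Corollary 3.3.** *Assume* (H1)–(H3), *with constant parameters $r,\lambda,\alpha$ and constant weights $\zeta$. The parallel algorithm* (1.2) *converges in norm from every starting point if and only if the iterates of*

$$\frac1{r+\lambda+1-\alpha}\Big(rJ_1+\lambda J_2+(1-\alpha)\sum_{j=1}^N\zeta_jJ_{2+j}\Big)$$

*do. The cyclic algorithm, with the $T_j$ in any fixed order, obeys the same criterion with $\zeta_j=1/N$. The criterion is unchanged for the nonextragradient variants.*

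*Proof.* Apply Theorem 3.3 to the loads (2.8) and (2.9). ∎

Sufficient conditions can now be transferred to algorithms whose steps need not be nonexpansive.

**Corollary 3.4.** *If every $M_i$ is odd, then every balanced regular algorithm is strongly convergent. This includes the extragradient method for an odd monotone $\ell$-Lipschitz mapping on $C=-C$, with step lengths in a compact subset of $(0,1/\ell)$.*

*Proof.* The mapping $R_\omega$ is odd and firmly nonexpansive, hence asymptotically regular. The iterates of an odd, nonexpansive, asymptotically regular mapping of $H$ converge in norm [9]. Apply Theorem 3.3. ∎

**Remark 3.1.**

(i) The equivalences concern convergence from all starting points. They do not assert that two orbits with the same starting point have the same limit or the same mode of convergence.

(ii) Corollary 3.2 transfers strong convergence, as in [13], but needs neither vanishing step lengths nor a potential.

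(iii) The lower bound on the step lengths cannot simply be dropped. If $M$ is the rotation of $\mathbb R^2$ by a right angle, the proximal point method converges for $\lambda_n=1$. For $\lambda_n=1/(n+1)$ it fails to converge from every nonzero point.

## 4. Weak Convergence Without Strong Convergence

By Theorem 3.1, one can disprove strong convergence without computing an orbit: a single divergent path of finite action is enough. As in [4, 6], our paths pass more and more slowly from one vector of an orthonormal sequence to the next.

**Lemma 4.1.** *Let $\{f_k\}$ be orthonormal, and let $\{\tau^{(k)}\}$ be bounded load vectors. Let $0<\psi_k\le1/4$ and $b_k\ge0$ satisfy $\sum_k(\psi_k+b_k/\psi_k)<\infty$. Suppose that for each $k$ and each $y=cf_k+sf_{k+1}$, with $c,s\ge0$ and $c^2+s^2=1$, there are $w_i\in M_iy$ such that*

$$\max_i\|w_i\|^2\le b_k,\qquad\|\tau^{(k)}\cdot\mathbf w-\psi_k(sf_k-cf_{k+1})\|\le b_k .$$

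*Form a sequence of loads by repeating each $\tau^{(k)}$ exactly $n_k=\lceil\pi/(2\psi_k)\rceil$ times. It admits a path of finite action that does not converge in norm.*

*Proof.* For each $k$ in turn, list the points $\cos(l\psi_k)f_k+\sin(l\psi_k)f_{k+1}$, $0\le l<n_k$. We have $n_k\le2/\psi_k$, so the action of stage $k$ is at most $2|\tau^{(k)}|b_k/\psi_k$.

By Taylor's formula, each error $\varepsilon_n$ in this stage is at most $\psi_k^2/2+b_k$. The last step has an additional error of at most $\psi_k$, because it ends at $f_{k+1}$. The errors of stage $k$ thus have sum at most $2\psi_k+2b_k/\psi_k$. The path has finite action and visits every $f_k$. ∎

**Example 4.1.** Let $C$ be the positive cone of $\ell^2$, with standard basis $\{f_k\}_{k\ge0}$. Put $\theta_k=2^{-k^2-2}$, $Vf_k=\theta_kf_{k+1}$ and $A=V^*-V$. Then $VI(C,A)$ is a linear complementarity problem with a compact skew-symmetric matrix, and $0$ is a solution. For $k\ge1$ and $y=cf_k+sf_{k+1}$ as in Lemma 4.1,

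$$w=Ay-c\theta_{k-1}f_{k-1}=\theta_k(sf_k-cf_{k+1})-s\theta_{k+1}f_{k+2}\in(A+N_C)y .$$

Lemma 4.1 applies with $\tau^{(k)}=1$, $\psi_k=\theta_k$ and $b_k=2\theta_k^2+\theta_{k+1}$. By Theorem 3.3, for every sequence of step lengths in a compact subset of $(0,1/\|A\|)$, the extragradient method converges only weakly from some starting point.

We turn to the dependence on the weights. Let $T_1,\dots,T_N:C\to C$ be nonexpansive with a common fixed point. Let $\mathcal X(T_1,\dots,T_N)$ be the set of $\zeta\in\Delta_N$ for which the iterates of

$$U_\zeta=\tfrac12I+\tfrac12\sum_{j=1}^N\zeta_jT_j\tag{4.1}$$

fail to converge in norm from some starting point. By Theorem 3.3, this set is unchanged if the relaxation parameter $\frac12$ is replaced by any sequence in a compact subset of $(0,1)$.

**Theorem 4.1.** *Let $N\ge2$ and $\Omega\subset\Delta_N$. The following are equivalent.*

(i) *$\Omega=\mathcal X(T_1,\dots,T_N)$ for some nonexpansive self-mappings, with a common fixed point, of a closed convex subset of a separable Hilbert space.*

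(ii) *$\Omega$ is an $F_\sigma$ set.*

*In* (i) *one can take the positive cone $C$ of $\ell^2$ and $T_j=P_C(I-A_j)$, where each $A_j$ is linear, compact and $1$-inverse strongly monotone, and $Fix(T_j)=\{0\}$.*

We first encode $\Omega$ by a sequence of linear inequalities. For $b\in\mathbb R^N$, let $b^+$ and $b^-$ be its coordinatewise positive and negative parts, so that $b=b^+-b^-$.

**Lemma 4.2.** *Let $N\ge2$, and let $\Omega\subset\Delta_N$ be an $F_\sigma$ set. There are $a_k\in[-1,1]^N$, $k\ge0$, such that:*

(a) *if $\zeta\in\Omega$, then $\|(a_k-\zeta)^+\|\ge2^{-k}$ for all large $k$;*

(b) *if $\zeta\in\Delta_N\setminus\Omega$, then $a_k\le\zeta$ coordinatewise for infinitely many $k$.*

*Proof.* Write $\Omega$ as an increasing union of compact sets $Z_j$. Put $d_j=\min\{1,\operatorname{dist}_\infty(\cdot,Z_j)\}$, with $d_j=1$ if $Z_j$ is empty. For $l\ge0$, put $t_l=2^{-l-3}/N$. Choose a finite $t_l$-net, in the maximum norm, in each compact set

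$$\{p\in\overline{\Delta_N}:\ 2^{-l-1}\le d_j(p)\le2^{-l}\}.$$

There are countably many triples $(j,l,p)$ with $p$ in the corresponding net. Assign to them distinct indices $k$ with $2^{-k}\le t_l$, and set $a_k=p-t_l(1,\dots,1)$. For all unused $k$, set $a_k=(1,\dots,1)$; then $\|(a_k-\zeta)^+\|\ge\frac12$ on $\Delta_N$.

If $\zeta\notin\Omega$, then $d_j(\zeta)>0$ for every $j$. So for each $j$ there is a triple $(j,l,p)$ with $\|\zeta-p\|_\infty\le t_l$, and its index satisfies $a_k\le\zeta$. This proves (b).

Suppose that $\|(a_k-\zeta)^+\|<t_l$ for the index $k$ of $(j,l,p)$. The coordinates of $\zeta-p$ then exceed $-2t_l$ and have sum $0$. Hence $\|\zeta-p\|_\infty<2Nt_l=2^{-l-2}$, and

$$2^{-l-2}<d_j(\zeta)<2^{-l+1}.$$

If $\zeta\in\Omega$, then $d_j(\zeta)=0$ for large $j$, so this can hold for only finitely many triples. This proves (a). ∎

*Proof of Theorem 4.1.* Assume (i), and let $\Gamma$ be the common fixed point set. Put

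$$g(\zeta,x)=\inf_n\operatorname{dist}(U_\zeta^nx,\Gamma).$$

By (2.4) and Lemma 2.6, the orbit of $x$ converges in norm exactly when $g(\zeta,x)=0$. The function $g$ is $1$-Lipschitz in $x$. It is upper semicontinuous in $\zeta$, being an infimum of continuous functions. Thus $\Omega$ is the union of the relatively closed sets $\{\zeta:g(\zeta,x)\ge1/l\}$, where $l\ge1$ and $x$ runs through a countable dense subset of $C$. This proves (ii).

Now assume (ii), and take $\{a_k\}$ from Lemma 4.2.

*Step 1. The mappings.* Let $H_0=\mathbb R$, $H_{k+1}=H_k\otimes\mathbb R^N$ and $H=\bigoplus_{k\ge0}H_k$. With the standard product bases, $H$ is a copy of $\ell^2$. Let $C$ be its positive cone, and write $x_k$ for the component of $x$ in $H_k$. Put

$$\nu_k=\tfrac19\,2^{-k^2},\qquad\theta_k=\frac{\nu_{k+1}}{2\sqrt N}.$$

For $\zeta\in\overline{\Delta_N}$, define

$$(Dx)_k=\nu_kx_k,\qquad(V_\zeta x)_0=0,\qquad(V_\zeta x)_{k+1}=\theta_k\,x_k\otimes(a_k-\zeta).$$

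Since $\|a_k-\zeta\|\le2\sqrt N$, the part of $V_\zeta$ from $H_k$ to $H_{k+1}$ has norm at most $\nu_{k+1}$. Hence $\|V_\zeta x\|\le\|Dx\|$ and $\|V_\zeta^*x\|\le\|Dx\|$. Put

$$A_j=V_{\mathbf e_j}^*-V_{\mathbf e_j}+9D^2,\qquad T_j=P_C(I-A_j).$$

Then

$$\|A_jx\|^2\le9\|Dx\|^2=\langle A_jx,x\rangle,\qquad\sum_j\zeta_jA_j=V_\zeta^*-V_\zeta+9D^2.\tag{4.2}$$

So $A_j$ is $1$-inverse strongly monotone, and it is compact because $D$ is. The mapping $T_j$ is nonexpansive, and

$$\|T_jx\|^2\le\|x\|^2-9\|Dx\|^2.\tag{4.3}$$

In particular $Fix(T_j)=\{0\}$. By Lemmas 2.3 and 2.4(a), the iteration of (4.1) is regular for the operators $M_j=A_j+N_C$, with load $\zeta/2$.

*Step 2. Strong convergence for $\zeta\notin\Omega$.* Let $x^n=U_\zeta^nx^0$. Then $x^n\rightharpoonup0$, and (4.3) gives $\sum_n\|Dx^n\|^2<\infty$.

Let $\Pi_k$ be the orthogonal projection onto $\bigoplus_{l\ge k}H_l$. Take $k$ with $a_k\le\zeta$. For $x\in C$, skew-symmetry gives

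$$\langle\Pi_{k+1}x,(V_\zeta^*-V_\zeta)x\rangle=-\theta_k\langle x_{k+1},x_k\otimes(a_k-\zeta)\rangle\ge0 .$$

Also $\langle\Pi_{k+1}x,D^2x\rangle\ge0$ and $\Pi_{k+1}A_j=\Pi_{k+1}A_j\Pi_k$. Since $P_C$ takes the positive part of each coordinate, (4.2) yields

$$\sum_j\zeta_j\|\Pi_{k+1}T_jx\|^2\le\sum_j\zeta_j\|\Pi_{k+1}(x-A_jx)\|^2\le\|\Pi_{k+1}x\|^2+9\|\Pi_kDx\|^2 .$$

Therefore

$$\sup_n\|\Pi_{k+1}x^n\|^2\le\|\Pi_{k+1}x^0\|^2+\frac92\sum_n\|\Pi_kDx^n\|^2 .$$

By Lemma 4.2(b), this holds for infinitely many $k$. The right side tends to $0$ as $k\to\infty$, by dominated convergence. Since $I-\Pi_{k+1}$ has finite rank and $x^n\rightharpoonup0$, we conclude that $\|x^n\|\to0$.

*Step 3. Failure of strong convergence for $\zeta\in\Omega$.* Choose $k_0$ such that $\rho_k=\|(a_k-\zeta)^+\|\ge2^{-k}$ for $k\ge k_0$. Take a unit vector $f_{k_0}\in C\cap H_{k_0}$. For $k\ge k_0$, define

$$f_{k+1}=\rho_k^{-1}f_k\otimes(a_k-\zeta)^+,\qquad g_k=\theta_kf_k\otimes(a_k-\zeta)^-,\qquad\psi_k=\theta_k\rho_k .$$

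The $f_k$ are orthonormal and lie in $C$. Each $g_k$ lies in $C$ and is orthogonal to every $f_l$. Moreover,

$$V_\zeta f_k=\psi_kf_{k+1}-g_k,\qquad V_\zeta^*f_{k+1}=\psi_kf_k,\qquad\max\{\psi_k,\|g_k\|\}\le\nu_{k+1}.$$

Let $k>k_0$, and let $y=cf_k+sf_{k+1}$ be as in Lemma 4.1. The vector $\xi=-c(\psi_{k-1}f_{k-1}+g_k)$ lies in $-C$ and is orthogonal to $y$, so $\xi\in N_Cy$. Put $w_j=A_jy+\xi\in M_jy$. By (4.2), $\|w_j\|\le5\nu_k$ and

$$\zeta\cdot\mathbf w=\psi_k(sf_k-cf_{k+1})-sV_\zeta f_{k+1}+9D^2y .$$

The two inequalities of Lemma 4.1 thus hold with $\tau^{(k)}=\zeta$ and $b_k=25\nu_k^2+\nu_{k+2}$. Since $2^{-k}\nu_{k+1}/(2\sqrt N)\le\psi_k\le\nu_{k+1}$, we have $\sum_k\psi_k<\infty$ and

$$b_k/\psi_k=O\big(2^{-k^2+3k}+2^{-k}\big).$$

Lemma 4.1 gives a divergent path of finite action for the constant load $\zeta$. By Theorem 3.3, $\zeta\in\mathcal X(T_1,\dots,T_N)$. ∎

**Corollary 4.1.** *Let $N\ge2$ and $\zeta\in\Delta_N$. Consider the cyclic algorithm and the parallel algorithm with weights $\zeta$, both with a constant $\alpha\in(0,1)$, for $N$ nonexpansive mappings with a common fixed point. Their strong convergence is equivalent for all such families if and only if $\zeta=(1/N,\dots,1/N)$. For any other $\zeta$, neither implication holds.*

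*Proof.* The cyclic algorithm is balanced with weight $\bar\zeta=(1/N,\dots,1/N)$. Apply Theorem 3.3, and Theorem 4.1 with $\Omega=\{\zeta\}$ and with $\Omega=\{\bar\zeta\}$. ∎

Theorem 4.1 also yields two nonexpansive mappings for which (4.1) is strongly convergent exactly when $\zeta_1$ is irrational.

The last example shows that the variable weights allowed by (H3) can destroy strong convergence even for linear mappings. So balance cannot be omitted from Corollary 3.4.

**Example 4.2.** Let $C=H=\ell^2$, with standard basis $\{f_k\}_{k\ge0}$. Put $Df_k=\nu_kf_k$, with $\nu_k$ as above, and $\theta_k=\nu_{k+1}/2$. For $p\in\{0,1\}$, define a skew-symmetric operator $S_p$ by

$$S_pf_k=-\theta_kf_{k+1},\qquad S_pf_{k+1}=\theta_kf_k\qquad(k\equiv p\bmod 2),$$

with $S_1f_0=0$. Put

$$A_1=2S_0-S_1+9D^2,\qquad A_2=2S_1-S_0+9D^2.$$

Since $\|S_px\|\le\frac12\|Dx\|$, we have $\|A_jx\|^2\le9\|Dx\|^2=\langle A_jx,x\rangle$. The mappings $T_j=I-A_j$ are therefore linear and nonexpansive. By Corollary 3.4, (4.1) is strongly convergent for every constant weight.

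Now take $M_j=A_j$, with $\tau^{(k)}=(\frac13,\frac16)$ for even $k$ and $\tau^{(k)}=(\frac16,\frac13)$ for odd $k$. For $k\equiv p\bmod2$,

$$\tau_1^{(k)}A_1+\tau_2^{(k)}A_2=\tfrac12S_p+\tfrac92D^2 .$$

Lemma 4.1 applies with $w_j=A_jy$, $\psi_k=\theta_k/2$ and $b_k=9\nu_k^2$. By Theorem 3.1, the parallel algorithm with $\alpha_n=\frac12$ and suitable weights $\zeta_1^{(n)}\in\{\frac13,\frac23\}$ has an orbit that converges weakly but not in norm.
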